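# Consistency and collapse of the nonparametric hazard rate estimator under interval sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifetimes collected by interval sampling are doubly truncated, and the nonparametric maximum likelihood estimator (NPMLE) of their distribution may not exist. A natural remedy is to keep the largest subsample for which it does exist, and to smooth the result in order to estimate the hazard rate. We determine when this procedure is consistent for a class of heavy-tailed models. Although the discarded fraction of the sample vanishes, the NPMLE may send all its mass to infinity, in which case the kernel hazard estimator tends to zero at every point. This happens for lognormal, log-logistic and Pareto lifetimes, even without sampling bias. In that same setting, a decreasing Weibull hazard is estimated consistently if and only if the shape parameter is at least $1/3$. On the boundary between the two regimes the estimator either succeeds or collapses, and we find the limiting probability of each outcome. A data-driven cut-off restores consistency throughout.

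## 1 Introduction

Disease registries often include only the cases diagnosed between two calendar dates. Moreira, de Uña-Álvarez, Santos and Barros (2021) introduced kernel hazard estimators for this design, known as interval sampling, and applied them to 939 patients with acute coronary syndrome. Their nonparametric estimator smooths the NPMLE of Efron and Petrosian (1999). For those data the NPMLE was not well defined, so the authors kept the largest subsample, of 917 patients, for which it exists and is unique. We ask whether this procedure estimates the right curve.

Earlier work suggests that it should. With one-sided truncation and continuous distributions, identifiability suffices for uniform consistency of the NPMLE (Woodroofe, 1985). It also suffices in biased sampling with finitely many known weight functions (Gill, Vardi and Wellner, 1988). Under double truncation, the NPMLE was studied by Shen (2010), and uniform consistency and weak convergence were established by de Uña-Álvarez and Van Keilegom (2021). The primitive conditions for that theory ask for a bounded support on which the sampling probability stays away from zero; see de Uña-Álvarez (2023). Xiao and Hudgens (2019), building on Vardi (1985), characterized existence and uniqueness for a given sample. Recently, Bamio and de Uña-Álvarez (2026) linked degenerate kernel estimates in their simulations to the failure of that criterion. To our knowledge, the estimator based on the reduced sample has not been analysed on an unbounded support, and no fixed identifiable model is known in which it is inconsistent.

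In this paper we show that familiar lifetime distributions provide such models, and we locate the exact boundary of consistency. Far in the tail, the logarithm of the estimated mass fluctuates like a Brownian motion, and these fluctuations can overcome the decay of the true density. Their variance is an effective resistance, as in the error bounds for paired comparisons of Hendrickx, Olshevsky and Saligrama (2019) and Chen (2023). Here we need a limit law rather than a bound, and it must hold up to the point where the sample becomes disconnected.

Section 2 defines the estimators. Section 3 states the main results, and Section 4 applies them to specific models. Conclusions are given in Section 5 and proofs in the Appendix.

## 2 Notation and estimators

Let the lifetime $X^*$ have df $F$, density $f$ and hazard rate $\lambda=f/(1-F)$. It is observed only if $U^*\le X^*\le U^*+\tau$, where $\tau>0$ is fixed and $U^*$ is independent of $X^*$ with density $g$. The data $(U_i,X_i)$, $1\le i\le n$, are independent with density

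$$\alpha^{-1}g(u)f(x)I(u\le x\le u+\tau),\qquad \alpha=\int Gf,\qquad G(x)=\int_{x-\tau}^x g. \tag{1}$$

This formula makes sense for any bounded positive $g$, and we do not require $g$ to be integrable. A constant $g$ represents stationary incidence. In that case there is no sampling bias and the $X_i$ have df $F$.

### 2.1 The hazard function estimator

Call $W_i=[U_i,U_i+\tau]$ the window of the $i$-th observation. The NPMLE $F_n$ puts masses $a_j$ on the $X_j$ so as to maximize

$$\prod_i \frac{a_i}{\sum_{j:X_j\in W_i}a_j}. \tag{2}$$

With $K_h(t)=K(t/h)/h$, the estimator of Moreira et al. (2021) is

$$\lambda_h(x)=\int K_h(x-t)\frac{F_n(dt)}{1-F_n(t^-)}. \tag{3}$$

### 2.2 The NPMLE of the reduced sample

Draw an edge $i\to j$ when $X_j\in W_i$. There is a unique NPMLE if and only if this graph is strongly connected (Xiao and Hudgens, 2019). We call its strongly connected components *blocks*. From now on, $F_n$ is the NPMLE of the largest block, with ties broken arbitrarily, and $\lambda_h$ is computed from this $F_n$.

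Blocks have a simple form under interval sampling. Label the data so that $X_1<\dots<X_n$. Say that the gap $(X_j,X_{j+1})$ is *bridged* if $X_{j+1}\in W_i$ for some $i\le j$ and $X_j\in W_{i'}$ for some $i'>j$.

**Proposition 1.** *The blocks are the maximal runs of consecutive observations joined by bridged gaps.*

*Proof.* See the Appendix.

## 3 Hazard rate estimator: consistency and collapse

We use the following assumptions.

- **(A1)** $f$ is a density on $(0,\infty)$, continuous and positive there. The function $g$ is bounded, continuous and positive on $(-\tau,\infty)$.
- **(A2)** For large $x$, $f$ and $g$ are nonincreasing and continuously differentiable. The function $\rho=-(\log fg)'$ is regularly varying at infinity with index $\beta-1$, where $0\le\beta<1$, and $\liminf_{x\to\infty} x\rho(x)>0$.
- **(A3)** The following limit exists in $[0,\infty]$:
$$\kappa=\lim_{x\to\infty}\tau\,\{\log f(x)\}^2\,\rho(x)\log\frac1{\rho(x)}.$$
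- **(A4)** $K$ is a bounded density with compact support, $h\to0$ and $nh\to\infty$.

For $\beta>0$, $\rho$ is asymptotically the hazard rate of the observed lifetimes. In the examples below, $-\log f$ has the order of the cumulative hazard of the target.

**Theorem 1.** *Assume (A1)–(A4). The full sample has a unique NPMLE with probability tending to zero, and the fraction of observations outside the largest block tends to zero. There are events $\Omega_n$ with*

$$P(\Omega_n)\to P(\chi^2_1\le\kappa/6)$$

*such that, for every $x>0$,*

$$F_n(x)=F(x)I(\Omega_n)+o_P(1),\qquad \lambda_h(x)=\lambda(x)I(\Omega_n)+o_P(1).$$

*In particular, both estimators are consistent if and only if $\kappa=\infty$, and then $F_n$ is uniformly consistent. If $\kappa=0$, both tend to zero in probability at every $x>0$.*

*Proof.* See the Appendix.

Informally, the constant arises as follows. Take $\tau=1$, and let $m(x)$ be the expected number of observations per unit length near $x$. Each observation carries information $1/12$ about the local slope of $\log f$. The error in the estimated log-density therefore accumulates with variance $12\int dx/m(x)$. The largest block ends where $m\approx2\log(1/\rho)$, and for $\beta>0$ the variance has by then reached $6/\{\rho\log(1/\rho)\}$. The estimator collapses when the maximum of the error exceeds $-\log f$.

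Keeping all the observations does not prevent the collapse. The likelihood (2) is at most the product of the likelihoods of the blocks. Its supremum is the product of their maxima, as one sees by giving the blocks widely separated scales in the order determined by the edges. Hence, along any maximizing sequence, the normalized masses on the largest block converge to those of $F_n$. Any limit of such a sequence gives no more mass than $F_n$ to each point of that block.

What does help is to use less of the tail. Let $n_j$ be the number of $X_i$ in $((j-1)\tau,j\tau]$, and let $\hat k$ be the largest $k$ such that $n_j\ge2j^3$ for all $j\le k$. Put

$$\widetilde F_n(x)=F_n(\min(x,\hat k\tau))/F_n(\hat k\tau),$$

with any convention when the denominator vanishes. Let $\widetilde\lambda_h$ be (3) computed from $\widetilde F_n$.

**Theorem 2.** *Under (A1), (A2) and (A4), $\sup_x|\widetilde F_n(x)-F(x)|\to0$ and $\widetilde\lambda_h(x)\to\lambda(x)$ in probability, the latter for every $x>0$.*

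*Proof.* See the Appendix.

## 4 Illustrative models

In Models 1–3, $g$ may be either constant or a Cauchy density. The conclusions are the same.

**Model 1.** For lognormal, log-logistic and Pareto (Lomax) lifetimes, $\beta=0$ and $\kappa=0$. Thus $F_n(x)$ and $\lambda_h(x)$ tend to zero, however large the fixed width $\tau$ is. When $g$ is constant, the ordinary empirical df is $\sqrt n$-consistent for the same data. When $g$ is Cauchy and $F$ is lognormal, $\int G^{-p}dF<\infty$ for every $p$, so no such moment condition can guarantee consistency of $F_n$.

**Model 2.** For Weibull lifetimes with shape $b<1$, the expression in (A3) has order $x^{3b-1}\log x$. The estimators are consistent for $b\ge1/3$ and collapse for $b<1/3$. If instead $g$ has a Weibull tail with shape $b'<1$, consistency holds exactly when $2b+\max(b,b')\ge1$.

**Model 3.** Suppose that the cumulative hazard equals $c(x/\log x)^{1/3}$ for large $x$. Then $\kappa=2\tau c^3/9$. The limit law of $\lambda_h(x)$ has mass $P(\chi_1^2\le\tau c^3/27)$ at $\lambda(x)$ and the remaining mass at zero.

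**Model 4.** The NPMLE is equivariant under increasing transformations. Applying $F$ to the lifetimes and to both truncation limits in Model 1, with Cauchy $g$, gives an identifiable model of random double truncation with a uniform target on $(0,1)$. In this model $F_n$ converges to the point mass at $1$.

## 5 Conclusions

Restricting the sample to its largest block guarantees a unique NPMLE, but not a consistent one. The block extends into a region where there are enough data to connect the graph, and there may be too few to estimate the total mass of that region. Theorem 1 says exactly when this matters, and Theorem 2 shows that an earlier cut-off removes the problem.

The results are asymptotic, and the cut-off has not been tuned for finite samples. They do not cover observed hazard rates that stay away from zero. In particular, they do not call into question the coronary syndrome analysis, in which the hazard increases with age.

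## Appendix

By rescaling we take $\tau=1$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. We use the same symbol for a df and its measure.

### Proof of Proposition 1

No directed cycle crosses a gap that is not bridged. Conversely, let $i\le j$ and $X_{j+1}\in W_i$. Either $j\to j+1$, or $U_j<U_i\le X_i\le X_j$, in which case $j\to i\to j+1$. By symmetry, the endpoints of a bridged gap are reachable from each other. ∎

### The score equations

A *configuration* is a finite set of pairs $(u_i,x_i)$ with $x_1<x_2<\cdots$ and $x_i\in W_i=[u_i,u_i+1]$. On each block, let the weights $a_j>0$ be the NPMLE masses of that block, on an arbitrary scale, and put $A=\sum a_j\delta_{x_j}$. Let $P_i$ be $A$ restricted to the points of $W_i$ in the block of $i$, normalized to total mass one. Write $P_{ij}=P_i\{x_j\}$. Differentiating the logarithm of (2) gives

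$$\sum_iP_{ij}=1,\qquad\text{that is,}\qquad \sum_i\{P_i\varphi-\varphi(x_i)\}=0\ \text{ for all }\varphi. \tag{4}$$

A window on which $\varphi$ is constant contributes nothing. In particular,

$$\sum_{i:y\in W_i}P_i(y,\infty)=\#\{i:u_i\le y<x_i\}, \tag{5}$$

and likewise with left and right exchanged. These identities also hold within each block.

**Lemma 1.** *Let $x_j,x_l$ lie in one block and in an interval $I$. If at most $N$ points lie within distance one of $I$, then $a_j/a_l\le N^{3N}$.*

*Proof.* Consider consecutive points $x_j<x_{j+1}$ of the block in $I$. At $y=x_j$, the right side of (5) for the block is at least one. So some window containing $x_j$ has $P_{ip}\ge N^{-2}$ for some $p>j$. It follows that $a_p\ge a_j/N^2$ and $x_p-x_j\le1$. By (4), some window gives probability at least $1/N$ to $x_{j+1}$. Having length one, it contains $x_j$ or $x_p$. Hence $a_{j+1}\ge a_j/N^3$. Symmetry and iteration finish the proof. ∎

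### Behaviour on bounded intervals

Put $\pi_n=F_n(1)/F(1)$.

**Lemma 2.** *Assume (A1) and (A4). For $0<\eta<R<\infty$, almost surely the largest block eventually contains all the $X_i\in[\eta,R]$. Moreover,*

$$F_n(x)=\pi_n\{F(x)+o_P(1)\},\qquad \int K_h(x-t)F_n(dt)=\pi_n\{f(x)+o_P(1)\}, \tag{6}$$

*the first locally uniformly and the second for each $x>0$.*

*Proof.* We work on the almost sure event that the empirical law of the pairs converges uniformly over rectangles. Let $(U,X)$ have density (1), with marginals $L^*$ and $F^*$. The function $P(U\le y<X)$ is continuous and positive for $y\ge0$, and so is $P(X<y\le U+1)$ for $y>0$. Hence all gaps meeting $[\eta,R]$ are eventually bridged. As $\eta$ and $R$ are arbitrary, the first assertion follows and the discarded fraction vanishes. The empirical marginals $L_n^*,F_n^*$ of the retained pairs, normalized by $n$, therefore converge to $L^*,F^*$.

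Let $A_n=F_n/F_n(1)$ and $\eta<1<R$. For $0\le y\le R$, the right side of (5) is at least $cn$. Windows with $u_i>y-\delta$ contribute at most $(C\delta+o(1))n$ to the left side. So, for small $\delta$, some window containing $[y-\delta,y]$ has $P_i(y,\infty)\ge c$. This and the mirror argument give

$$A_n[y-\delta,y]\le CA_n(y,y+1]\quad(0\le y\le R),\qquad A_n[y,y+\delta]\le CA_n[0,y)\quad(\eta\le y\le R).$$

Iterating the second inequality gives $A_n[0,R]\le C$ and $A_n[0,\eta]\ge c$. Iterating the first then gives $A_n[u,u+1]\ge c$ for $\eta-1\le u\le R$. By (4),

$$A_n(dx)=\frac{F_n^*(dx)}{G_n(x)},\qquad G_n(x)=\int_{[x-1,x]}\frac{L_n^*(du)}{A_n[u,u+1]},$$

and $G_n\ge c$ on each $[0,R]$. Thus every subsequence has a further one along which the df of $A_n$ converges locally uniformly to that of an absolutely continuous measure $A$. Along it, $G_n$ converges locally uniformly on $(0,\infty)$ to $G_\infty(x)=\int_{x-1}^xL^*(du)/A[u,u+1]$, and $dA=dF^*/G_\infty$.

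We finish with a standard uniqueness argument for matrix scaling. Put $p=dA/dF=G/(\alpha G_\infty)$ and $q(u)=A[u,u+1]/F[u,u+1]$. Multiplying (1) by $p(x)/q(u)$ changes neither marginal. Therefore

$$E\big[\{\arctan p(X)-\arctan q(U)\}\{p(X)/q(U)-1\}\big]=0.$$

The integrand is nonnegative, so by continuity $p(x)=q(u)$ whenever $x>0$ and $u<x<u+1$. Hence $p$ is constant, $A=F/F(1)$ and $G_\infty=F(1)G/\alpha$. Together with the consistency of the ordinary kernel estimator of $fG/\alpha$, this proves (6). ∎

### Local analysis in the tail

Assume (A1) and (A2). Put $m(x)=nf(x)g(x)/\alpha$ and

$$w(z)=2(1-|z|)_+^3,\qquad Z(y)=\log\int w(x-y)A(dx).$$

For an integer $k$, let $D_k=Z(k+1)-Z(k)$ if $[k-1,k+2]$ lies within the range of one block, and let $D_k=0$ otherwise. Let $N_k$ be two plus the number of $x_i$ in $[k-4,k+4]$. Bridged gaps have length at most one, so Lemma 1 gives $|D_k|\le CN_k^2$.

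In this subsection $m=m(k)$, $\epsilon=m^{-9/20}$ and $100\le s\le\log^{13}k$. Both $k$ and $m$ exceed a large constant, and $o(1)$ refers to $\min(k,m)\to\infty$. Since $|(\log f)'|,|(\log g)'|\le\rho$, both $f$ and $g$ vary by a factor $1+O(s\rho(k))=1+o(1)$ within distance $2s$ of $k$.

The configuration may be the sample or the Poisson process with the same mean measure $\mu$. It may also be the Poisson process of constant intensity $m$ on $\{u\le x\le u+1\}$, restricted to a bounded stretch, in which case $f,g$ are read as constants.

Call an integer $t$ *good* if the number of pairs in every rectangle $Q\subset[t-10,t+10]^2$ differs from $\mu(Q)$ by at most

$$m(t)^{1/20}\mu(Q)^{1/2}+m(t)^{1/10}.$$

For $|t-k|\le s$ this tolerance is $O(\epsilon m)$, and

$$P(t\text{ is not good})\le C\exp(-cm^{1/10}). \tag{7}$$

To see (7), apply Bernstein's inequality to the $O(m^4)$ rectangles with corners on a grid of mesh $1/m$. Every rectangle lies between two of these whose means differ by $O(1)$.

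**Lemma 3.** *If $|t-k|\le s$ and $t$ is good, then $[t-8,t+8]$ lies within the range of one block. The weights of the points $x_j\in[t-6,t+6]$ are comparable up to a constant, and for these points $P_{ij}\asymp1/m$ whenever $x_j\in W_i$.*

*Proof.* For $|y-t|\le9$, the right side of (5) and its mirror image are $(1/2+o(1))m$. This gives the first claim.

Let $|y-t|\le7$. Of the $(1+o(1))m$ windows containing $y$, only $(1/4+o(1))m$ start after $y-1/4$. By (5), one of the others has $P_i(y,\infty)\ge1/4$. Hence $A[y-1/4,y]\le3A(y,y+3/4]$, and the mirror inequality also holds.

Divide the line into cells of length $1/4$. Every cell in $[t-7,t+7]$ has, among the next three on either side, one with at least a ninth of its mass. Start from the heaviest of these cells and move in both directions. Since each unit interval contains three consecutive cells, all unit intervals in $[t-7,t+7]$ have comparable masses. Now use $1/a_j=\sum_{i:x_j\in W_i}1/A(W_i)$, a sum of $(1+o(1))m$ terms. ∎

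**Lemma 4.** *(i) Suppose that $[k-s,k)$ and $(k,k+s]$ each contain $J\ge1$ good integers congruent to $k$ modulo $30$. Then altering the configuration outside $\{|x-k|\le s+10\}$ changes $D_k$ by at most $\sqrt m\,N_k^{CN_k}e^{-cJ}$. If $k$ is also good, the change is at most $Ce^{-cJ}$.*

*(ii) If all integers in $[k-s,k+s]$ are good, then $A$ can be scaled so that*

$$A(I)=F(I)/f(k)+O(\epsilon+e^{-cs})\qquad\text{for all intervals }I\subset[k-3,k+3].$$

*Proof.* We use an energy inequality and the hole-filling iteration of elliptic theory (Widman, 1971). In (i), let $a'$ be the weights of the altered configuration. Bridging is a local property, so both configurations have the same block structure on $|x-k|\le s+5$. In (ii), let $a_j'=1/G(x_j)$. In both cases $a'$ and the corresponding $P'_i$ satisfy the bounds of Lemma 3 at good integers.

Put $d(x_j)=\log(a_j'/a_j)$ and

$$e_i=(P_i'-P_i)d=\sum_j(P'_{ij}-P_{ij})\log\frac{P'_{ij}}{P_{ij}}\ge0,\qquad \mathcal E[y,z]=\sum_{W_i\subset[y,z]}e_i.$$

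Write $\mathcal E(t)=\mathcal E[t-4,t+4]$. Note that $\log(P'_{ij}/P_{ij})=d(x_j)-b_i$ for a number $b_i$. If $t$ is good and $W_i\subset[t-4,t+4]$, Lemma 3 gives

$$e_i\asymp m\sum_j(P'_{ij}-P_{ij})^2\asymp\frac1m\sum_{x_j\in W_i}\{d(x_j)-b_i\}^2,\qquad e_i\le C.$$

Every interval of length $1/2$ in $[t-3,t+3]$ lies in at least $cm$ of these windows. So the sum of squared deviations of $d$ from its mean on such an interval is at most $C\mathcal E(t)$. Chaining intervals that overlap in length $1/4$, and hence in at least $cm$ points, gives

$$\sum_{|x_j-t|\le3}\{d(x_j)-\bar d(t)\}^2\le C\mathcal E(t), \tag{8}$$

where $\bar d(t)$ is the mean of $d$ over these points.

Let $y<z$ be good, with $z-y\ge30$. Let $\varphi$ equal $d$ on $[y,z]$, $\bar d(y)$ to the left and $\bar d(z)$ to the right. Put $\Gamma(\varphi)=\sum(P'_i-P_i)\varphi$, summed over the windows meeting $[y,z]$. For a window containing $z$, subtracting $\bar d(z)$ and using Cauchy–Schwarz and (8) gives

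$$|(P_i'-P_i)\varphi|\le C\{e_i\mathcal E(z)/m\}^{1/2}.$$

These $O(m)$ terms sum to at most $C\mathcal E(z)$. The same holds at $y$, so

$$\mathcal E[y,z]\le C\{\mathcal E(y)+\mathcal E(z)\}+|\Gamma(\varphi)|. \tag{9}$$

If $k$ is good, $d-\bar d(k)$ is bounded on $[k-3,k+3]$. Then (8) shows that, after rescaling one system of weights,

$$\sum_{|x_j-k|\le3}|a'_j-a_j|\le C\{\mathcal E(k)/m\}^{1/2}\sum_{|x_j-k|\le3}a'_j. \tag{10}$$

*Part (i).* Both systems satisfy (4), so $\Gamma(\varphi)=0$. Label the given good integers $y_J<\dots<y_1<k<z_1<\dots<z_J$, and put $\mathcal E_l=\mathcal E[y_l,z_l]$. By (9),

$$\mathcal E_J\le Cm,\qquad \mathcal E_{l-1}\le\mathcal E_l\le C(\mathcal E_{l+1}-\mathcal E_{l-1})\quad(1<l<J).$$

Thus $\mathcal E_{l-1}\le\frac C{C+1}\mathcal E_{l+1}$, and $\mathcal E(k)\le\mathcal E_1\le Cme^{-cJ}$. If $k$ is good, the claim follows from (10).

In general, either both values of $D_k$ are zero, or any two consecutive points of $[k-1,k+2]$ share a window $W_i$ of their block. In the second case Lemma 1 bounds the nonzero $P_{ij}$ and $P'_{ij}$ below by $N_k^{-3N_k-1}$. Hence $\{d(x_{j+1})-d(x_j)\}^2\le2N_k^{3N_k+1}e_i$. The change in $D_k$ is at most the oscillation of $d$ on $[k-1,k+2]$, and the claim follows.

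*Part (ii).* Now (4) gives $\Gamma(\varphi)=\sum\{P_i'\varphi-\varphi(x_i)\}$. By goodness and integration by parts, the sum of a bounded monotone function over the $x_i$, or over the $u_i$, in an interval of bounded length differs from its mean by $O(\epsilon m)$. We apply this successively to suitable multiples of $1/G(x)$, $1/F[u,u+1]$ and $F(t,u+1]/F[u,u+1]$. By (1), we obtain

$$A'(I)=\frac n\alpha\{F(I)+O(\epsilon f(k))\},\qquad \Gamma(1_{\{x_j\}})=O(\epsilon),\qquad\Gamma(1_{(t,\infty)})=O(\epsilon m), \tag{11}$$

for intervals $I\subset[k-s-5,k+s+5]$ of bounded length and for $x_j,t\in[y,z]$.

Write $\varphi$ as the step function

$$\bar d(y)+\sum_{t=y}^{z-1}\{\bar d(t+1)-\bar d(t)\}1_{(t,\infty)}$$

plus a remainder supported on $[y,z]$. By (8), the jump at $t$ is at most $C\{(\mathcal E(t)+\mathcal E(t+1))/m\}^{1/2}$. The absolute values of the remainder at the points of $(t-1,t]$ sum to at most $C\{m\mathcal E(t)\}^{1/2}$. So (11) yields

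$$|\Gamma(\varphi)|\le C\epsilon\sqrt m\sum_{t=y}^z\mathcal E(t)^{1/2}\le C\epsilon\{m(z-y)\mathcal E[y-4,z+4]\}^{1/2}.$$

With $\mathcal E_l=\mathcal E[k-30l,k+30l]$ and $l<J=\lfloor s/30\rfloor$, inequality (9) becomes

$$\mathcal E_{l-1}\le C(\mathcal E_{l+1}-\mathcal E_{l-1})+\tfrac12\mathcal E_{l+1}+Cml\epsilon^2.$$

Hence $\mathcal E_{l-1}\le\theta\mathcal E_{l+1}+Cml\epsilon^2$ for a constant $\theta<1$. Since $\mathcal E_J\le CmJ$, we get $\mathcal E(k)\le Cm(\epsilon^2+e^{-cs})$. Conclude by (10) and (11). ∎

Next we linearize. With $|\cdot|$ denoting length, put

$$\phi_k(u,x)=\int_k^{k+1}\big\{I(x>y)-|[u,u+1]\cap(y,\infty)|\big\}\,dy,\qquad \xi_k=\frac{12}{m(k)}\sum_i\phi_k(u_i,x_i).$$

**Lemma 5.** *If $s\ge\log^2m$ and all integers in $[k-s,k+s]$ are good, then $D_k=\xi_k+O(m^{-2/3}+\rho(k))$.*

*Proof.* By Lemma 4(ii), $A(I)=|I|+O(\Delta)$ for intervals $I\subset[k-3,k+3]$, where $\Delta=\epsilon+\rho(k)$. Fix $y\in[k,k+1]$. By (5),

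$$\Xi(y):=\sum_i\{I(x_i>y)-|W_i\cap(y,\infty)|\}=\sum_{u_i\in[y-1,y]}\psi(u_i),$$

where

$$\psi(u)=\frac{A(y,u+1]}{A[u,u+1]}-(u+1-y).$$

The function $\psi$ is $O(\Delta)$ and is the difference of two monotone functions with values in $[0,1]$. Let $\nu(b)$ be the number of intervals making up $\{\psi>b\}$ for $b>0$, or $\{\psi<b\}$ for $b<0$. Bounded variation gives $\int\nu(b)\,db\le C$. By goodness, the number of $u_i$ in this level set differs from its mean measure by at most

$$Cm^{1/20}\{m\nu(b)\}^{1/2}+m^{1/10}\nu(b).$$

Integrate over $|b|\le C\Delta$ and use Cauchy–Schwarz. The total error is $O(m\epsilon\sqrt\Delta+m\epsilon^2)$. The $u_i$ have intensity $m\{1+O(\rho(k))\}$, so

$$\Xi(y)=m\int_{y-1}^y\psi(u)\,du+O(m\Delta^{3/2}).$$

Multiplying $\psi(u)$ by $A[u,u+1]$ changes it by $O(\Delta^2)$. Fubini's theorem then gives

$$\int_{y-1}^y\psi(u)\,du=\int\chi(x-y)A(dx)+O(\Delta^2),\qquad \chi(z)=\tfrac12\operatorname{sgn}(z)(1-|z|)_+^2,$$

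for $y$ outside the finite set of atoms. Now $12\chi=-w'$ and $e^{Z(y)}=1+O(\Delta)$, while the last integral is $O(\Delta)$. Hence $Z'(y)=12\,\Xi(y)/m+O(\Delta^{3/2})$. Integrate over $y$ and note that $\epsilon^{3/2}=m^{-27/40}\le m^{-2/3}$. ∎

### The Brownian limit

Put $H=-\log f$, and scale the weights on the largest block of the sample so that they are those of $F_n$. Let $S=S_n$ be the largest integer with $m(S)\ge S^3$. Then $S\to\infty$ and $m(S)\sim S^3$.

Apply Lemma 4(ii) with $s=\log^2k$ to every $k\in[k_0,S]$. By (7), its hypothesis holds for all these $k$ with probability tending to one as $k_0\to\infty$, uniformly in $n$. On that event, by Lemmas 2 and 3, the largest block extends beyond $S+8$. Moreover, the ratio $F_n(k-1,k]/F(k-1,k]$ changes by a factor $1+O(k^{-27/20})$ from $k$ to $k+1$. These errors are summable. Using (6) up to $k_0$ and then letting $k_0\to\infty$, we get

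$$F_n(S)=\pi_n\{1+o_P(1)\},\qquad Z(S)=\log\pi_n-H(S)+o_P(1). \tag{12}$$

For fixed $\gamma>0$, let $T=T(\gamma)$ be the largest integer with $m(T)\ge\gamma(1-\beta)\log T$. Since $\rho(x)=x^{\beta-1+o(1)}$, we have $m(T)\sim\gamma\log(1/\rho(T))$. Also,

$$0\le H(T)-H(S)\le\int_S^T\rho=\log\frac{m(S)}{m(T)}\le4\log S. \tag{13}$$

By (A2), this implies $\log T\asymp\log S$ and $T-S\le T^{1-\beta+o(1)}$. For every small $\eta>0$, we have $m\sim m(T)$ uniformly on $[T-T^{1-\beta-\eta},T]$, and so this interval lies in $[S,T]$. Consequently

$$v:=12\int_S^T\frac{dx}{m(x)}=T^{1-\beta+o(1)}.$$

If $\beta>0$, then $S\sim T$, and $(1/m)'=\rho/m$ gives $v\sim12/\{\rho(T)m(T)\}$. If $\beta=0$, then $H(T)=T^{o(1)}$ and $\kappa=0$. Under (A3), in both cases,

$$H(S)^2/v\to\gamma\kappa/12. \tag{14}$$

The total variation distance between the Binomial$(n,p)$ and Poisson$(np)$ laws is at most $p$ (Barbour and Hall, 1984). We can therefore couple the sample with the Poisson process of mean measure $\mu$ so that they agree on $\{x>S/2\}$ with probability tending to one.

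**Lemma 6.** *For every $\gamma>0$, the increments $D_k$ of the sample satisfy*

$$v^{-1/2}\max_{S\le t\le T}\sum_{k=S}^{t-1}D_k\to|N(0,1)|\quad\text{in distribution}.$$

*Proof.* Write $m_k=m(k)$ and $\rho_k=\rho(k)$, and put $r=\lceil\log^{12}T\rceil$ and $s_k=\lceil\log^2m_k\rceil$. For $S\le k\le T$ we have $s_k\le r\le\min(Cm_k^{12},\log^{13}k)$. Let $D_k^s$ be $D_k$ computed from the Poisson points with $|x-k-1/2|\le s+20$, and compute $\xi_k$ from the Poisson points too.

*Step 1: localization.* If $m_k\ge\log^{11}T$, then by (7) all integers within distance $r$ of $k$ are good, except with probability $o(1/T)$. For the other $k$, except with probability $o(1/T)$, we have $N_k\le C\log^{11}T$ and Lemma 4(i) applies with $s=r$ and $J\ge r/100$. This is because the members of $k+30\mathbb Z$ within distance $r$ of $k$ are good independently, each with probability close to one. In this second case $N_k\log N_k=o(r)$. So Lemma 4(i) gives $\max_k|D_k-D_k^r|\le e^{-cr}$ with probability tending to one.

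*Step 2: size of the remainders.* Write $D_k^r=\xi_k+R_k+R_k'$, where $R_k=D_k^{s_k}-\xi_k$ and $R_k'=D_k^r-D_k^{s_k}$. When all integers within distance $s_k$ of $k$ are good, use Lemmas 5 and 4(i). Otherwise both remainders are at most $CN_k^2$ in absolute value, and we use (7) and Cauchy–Schwarz. This gives

$$\|R_k\|_2\le C(m_k^{-2/3}+\rho_k),\qquad\|R_k'\|_2\le Cm_k^{-13}. \tag{15}$$

The same bounds hold for the process of constant intensity $m_k$, whose expectation we denote by $E_0$.

*Step 3: the means.* The reflection $(u,x)\mapsto(2k-u,\,2k+1-x)$ preserves the law of the homogeneous process and changes the signs of $D_k^r$ and $\xi_k$. Both therefore have $E_0$-mean zero.

The squared Hellinger distance between two Poisson processes is at most the squared $L^2$ distance between the square roots of their intensities. On the region defining $D_k^r$, the Hellinger distance $\delta_k$ between our two processes thus satisfies $\delta_k^2\le\min(2,Cm_kr^3\rho_k^2)$. For any $Y$, Cauchy–Schwarz gives

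$$|EY-E_0Y|\le\delta_k\{(EY^2)^{1/2}+(E_0Y^2)^{1/2}\}.$$

So (15) implies $|E(R_k+R_k')|\le Cr^{3/2}\rho_k$. Direct integration gives $|E\xi_k|\le C\rho_k$. By (13),

$$\sum_k|ED_k^r|\le Cr^{3/2}\log T=o(\sqrt v).$$

*Step 4: fluctuations of the remainders.* Suppose that centred variables $\zeta_k$ depend only on the Poisson points within distance $t_k\ge1$ of $k$. Then

$$E\max_t\Big|\sum_{k<t}\zeta_k\Big|^2\le C\sum_kt_k^2E\zeta_k^2.$$

Indeed, split the indices with $2^{l-1}<t_k\le2^l$ into residue classes modulo $2^{l+2}$. Within a class the variables are independent and Doob's inequality applies. The $L^2$ norm of the maximum is then at most $C\sum_l(2^lV_l)^{1/2}$, where $V_l$ is the sum of the variances at level $l$. Cauchy–Schwarz gives the claim.

For the centred $R_k$ and $R_k'$, the resulting bound is

$$C\sum_k\big(m_k^{-4/3}\log^4m_k+r^2\rho_k^2+m_k^{-2}\big)=o(v),$$

by (13) and because $\min_k m_k\to\infty$ and $\sum_k1/m_k\sim v/12$.

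*Step 5: the linear part.* Put $\Psi=12\sum_{S\le k<T}\phi_k/m_k$. We have $|\phi_k|\le1$, $\phi_k=0$ unless $k-1<x<k+2$, and $\sum_{k\in\mathbb Z}\phi_k=x-u-1/2$. Hence $|\Psi|\le C/m(x)$, and

$$\Psi(u,x)=12\{x-u-1/2+o(1)\}/m(x)\qquad(S+1\le x\le T-1).$$

It follows that $\int\Psi^2d\mu\sim v$.

Let $M(t)$ be the centred sum of $\Psi$ over the points with $x_i\le t$. It has independent increments. Both $M(t+1)-M(t)$ and $M(t)-\sum_{k=S}^{t-1}(\xi_k-E\xi_k)$ are centred Poisson sums of functions that are $O(1/m_t)$ and supported on $|x-t|\le1$. Their fourth moments are therefore $O(m_t^{-2})$, and $\sum_tm_t^{-2}=o(v^2)$. So the second quantity is $o_P(\sqrt v)$ uniformly in $t$, and the increments of $M$ satisfy Lyapunov's condition.

Under this condition, normalized partial sums of independent centred variables, indexed by their variance, converge weakly to Brownian motion on $[0,1]$ (Prokhorov, 1956). The maximum of that process has the law of $|N(0,1)|$. ∎

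### Proof of Theorem 1

We first locate the largest retained lifetime $X^+$. The sets $\{x<y\le u+1\}$ and $\{u\le y<x\}$ both have $\mu$-measure $(1/2+o(1))m(y)$.

Let $\gamma_1>2$ and $T_1=T(\gamma_1)$. Consider the Poisson points in $[S,T_1+3]$ that lie in no window of a point to their left, or in no window of a point to their right. Their expected number is at most

$$C\int_S^{T_1+3}m(y)e^{-(1/2+o(1))m(y)}dy\le T_1^{(1-\beta)(1-\gamma_1/2)+o(1)}\to0.$$

If there are none, every point in $[S,T_1+2]$ is followed by a bridged gap. Hence $P(X^+>T_1+2)\to1$.

Let $0<\gamma_2<2$ and $T_2=T(\gamma_2)$. For each multiple $t$ of $3$ in $[T_2-T_2^{1-\beta-\eta},T_2]$, consider the event that no pair has $x_i\le t<u_i+1$. These events are independent, and each has probability $T_2^{-\gamma_2(1-\beta)/2+o(1)}$. For small $\eta$, one of them occurs with probability tending to one, and then no edge crosses $t$ from left to right. Hence $P(X^+\le T_2)\to1$. Since $m(T_2)\to\infty$, there are observations beyond $T_2$ with probability tending to one. Together with Lemma 2, this proves the assertions about the full sample and the discarded fraction.

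Put $t^+=\lfloor X^+\rfloor-1$, so that $T_1\le t^+\le T_2$ with probability tending to one, and define

$$Y_n=\max_{S\le t\le t^+}\sum_{k=S}^{t-1}D_k-H(S).$$

By (12), $\max_{S\le t\le t^+}Z(t)=\log\pi_n+Y_n+o_P(1)$. Since $w\le2$,

$$\log\pi_n\le-Y_n+O_P(1). \tag{16}$$

In the other direction, $\sum_{t\in\mathbb Z}w(x-t)\ge1/2$, so $F_n(S,t^+]\le2\sum_{t=S}^{t^+}e^{Z(t)}$. Lemma 1 gives $F_n(t^+,\infty)\le N_{t^+}^{CN_{t^+}}e^{Z(t^+)}$. Poisson tail bounds give $\max_{T_1\le t\le T_2}N_t=O_P(\log S)$. As $\pi_n\le1/F(1)$, we obtain

$$\log F_n(S,\infty)\le Y_n+O_P(\log^2S). \tag{17}$$

By (16), $\pi_n=o_P(1)$ on the event $\{Y_n>\log^3S\}$. By (17) and (12), $\pi_n=1+o_P(1)$ on the event $\{Y_n<-\log^3S\}$.

The maximum in $Y_n$ lies between the maxima of Lemma 6 for $\gamma_1$ and $\gamma_2$. For both values, $\log^3S=o(\sqrt v)$. So (14) gives

$$\liminf P(Y_n>\log^3S)\ge P(\chi_1^2>\gamma_1\kappa/12),$$

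$$\liminf P(Y_n<-\log^3S)\ge P(\chi_1^2<\gamma_2\kappa/12).$$

As $\gamma_1,\gamma_2\to2$, the sum of the two lower bounds tends to one. With $\Omega_n=\{Y_n<0\}$, we conclude that $P(\Omega_n)\to P(\chi^2_1\le\kappa/6)$ and $\pi_n=I(\Omega_n)+o_P(1)$.

Finally, (6) gives the assertion for $F_n$, and also

$$\lambda_h(x)=\frac{\pi_nf(x)}{1-\pi_nF(x)}+o_P(1)=\lambda(x)I(\Omega_n)+o_P(1).$$

When $\kappa=\infty$, the convergence of $F_n$ is uniform because $F$ is a continuous df. ∎

### Proof of Theorem 2

By (A1), $\hat k\to\infty$ in probability. Since $En_{S+1}\sim S^3$, Chebyshev's inequality gives $P(\hat k\le S)\to1$. Thus, for each fixed $R$, $F_n(R)\le F_n(\hat k)\le F_n(S)$ with probability tending to one. Relations (6) and (12), which do not use (A3), now give $F_n(\hat k)/\pi_n\to1$ in probability. So (6) holds for $\widetilde F_n$ with $\pi_n$ replaced by one, and both claims follow as above. ∎

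## References

Bamio, D. and de Uña-Álvarez, J. (2026). Smoothing spline density estimation from doubly truncated data. arXiv:2601.09576.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Mathematical Proceedings of the Cambridge Philosophical Society* 95, 473–480.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

de Uña-Álvarez, J. (2023). Testing for an ignorable sampling bias under random double truncation. *Statistics in Medicine* 42, 3732–3744.

de Uña-Álvarez, J. and Van Keilegom, I. (2021). Efron–Petrosian integrals for doubly truncated data with covariates: an asymptotic analysis. *Bernoulli* 27, 249–273.

Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. *Journal of the American Statistical Association* 94, 824–834.

Gill, R. D., Vardi, Y. and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. *The Annals of Statistics* 16, 1069–1112.

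Hendrickx, J., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. *Proceedings of the 36th International Conference on Machine Learning*.

Moreira, C., de Uña-Álvarez, J., Santos, A. C. and Barros, H. (2021). Smoothing methods to estimate the hazard rate under double truncation. arXiv:2103.14153.

Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory of Probability and Its Applications* 1, 157–214.

Shen, P. (2010). Nonparametric analysis of doubly truncated data. *Annals of the Institute of Statistical Mathematics* 62, 835–853.

Vardi, Y. (1985). Empirical distributions in selection bias models. *The Annals of Statistics* 13, 178–203.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* 5, 299–308.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *The Annals of Statistics* 13, 163–177.

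Xiao, J. and Hudgens, M. G. (2019). On nonparametric maximum likelihood estimation with double truncation. *Biometrika* 106, 989–996.
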